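# Provably Optimal Fair Representations in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair representation hides a sensitive variable from every later user of the data while changing the data as little as possible. Such representations are usually sought by adversarial training, which guarantees neither aim. We show that the underlying problem can be solved globally, to any fixed accuracy, in time polynomial in the dimension. Our algorithm competes with all representation functions, and its fairness guarantee holds against users with unlimited data and computation. It needs a classifier for the sensitive variable and a denoiser for the inputs. For an arbitrary population, it attains the optimal trade-off up to a small independent Gaussian noise in each coordinate, using a number of model calls that does not depend on the dimension. Given an accurate Lipschitz model of the score, the noise can be removed, even for multimodal populations with arbitrary group boundaries. We also prove that the noise cannot be removed efficiently in general, and that exponential dependence on the accuracy is unavoidable for arbitrary populations.

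## 1 Introduction

Organizations often pass personal records to other parties, who use them to make decisions about credit, employment or bail. If the recipient cannot be trusted to treat groups equally, the records can be altered first so that group membership cannot be inferred. Every alteration also risks destroying information that the recipient legitimately needs.

McNamara, Ong and Williamson [1] formalized this arrangement. A *data producer* turns an input $X$ into a cleaned input $X_f$ in the same space. It does not know the task of the *data user*, and does not see the sensitive variable $S$ at test time. They showed that two quantities govern the outcome. The predictability of $S$ from $X_f$ bounds the statistical parity of every decision. The distance from $X$ to $X_f$ bounds the loss of utility, the loss of individual fairness and the *cost of mistrust*. They proposed to minimize a combination of the two by training a pair of neural networks against each other.

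This leaves open whether a producer can find a representation that makes these guarantees as good as they can be. Both the producer and the user range over all functions on $\mathbb R^d$, and even a special case of the problem is optimal transport in $d$ dimensions. We give the following answers.

1. **Every population**: With a classifier and a denoiser, the producer can match the best representation, up to small independent noise, using a dimension-free number of calls.
2. **Smooth populations**: With a Lipschitz score model, the noise can be removed in time polynomial in $d$. This gives a polynomial-time approximation scheme for the objective of [1].
3. **Cost of mistrust**: The producer can make all decisions nearly fair while approaching the best bound that [1] gives for any perfectly fair representation.
4. **Limits**: For arbitrary populations, removing the noise takes exponentially many calls in $d$, and the first result needs exponentially many calls in the inverse accuracy.

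The main idea is an exchange rate between distance and choice. Moving a point by distance $r$ is essentially equivalent to choosing among $\exp(r^2/2\sigma^2)$ random Gaussian perturbations of scale $\sigma$, whatever the dimension. The resulting game between producer and adversary can be solved locally, around the one record being cleaned.

Our results concern what is possible in principle. The constants are far too large for direct use, and the guarantees depend on the accuracy of the learned models.

Section 2 reviews earlier work. Section 3 states the guarantees and Section 4 gives the algorithms. Section 5 lists open questions, and Section 6 contains the proofs.

## 2 Background

Learned fair representations were introduced in [2] and trained adversarially in [3]. A freshly trained adversary can often still recover the sensitive variable [4]. Least-squares optimal erasure is known against linear adversaries [5], and recent nonlinear methods combine reconstruction with an independence criterion [6]. Guarantees against all users have been obtained through Gaussian noise [7], density models [8] and finite output sets [9]. These three methods do not show that their distortion is close to the least possible.

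Optimal representations are understood in small or low-dimensional spaces. On a finite domain they solve a convex program whose size grows with the domain [10]. When $S$ is observed they are related to Wasserstein barycenters [11], and a related description holds for scalar predictions when it is not [12]. Estimating transport maps from samples suffers from the curse of dimensionality [13].

The closest algorithmic work is by Beigi, Etesami, Mahmoody and Najafi [14]. They transport a product distribution in polynomial time at the cost of the Knothe–Rosenblatt coupling, and so make Talagrand's inequality [15] algorithmic. That cost can be far above the optimum. We approach the optimum of each instance, with no product structure or log-concavity, and with neither the target distribution nor the individual's group given.

We borrow several techniques. Simulating a channel by selecting among random samples comes from information theory [16], and the link between entropy and squared distance underlies the Schrödinger problem [17]. We solve a game by multiplicative weights [18], and evaluate the iterates recursively as in sparse planning [19] and local algorithms [20]. Lemma 6.3 is a tail-bound form of the algorithmic Talagrand inequality, proved with Föllmer's drift [21, 22]. Lemma 6.4 draws on the contraction argument of [23] and the discretization analyses of [24, 25].

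## 3 Theoretical guarantees for optimal fair representations

### 3.1 Measuring fairness and cost

Let $X\in\mathbb R^d$ have law $\mu$, let $S\in\{0,\dots,k-1\}$ with $k\ge2$, and let $\eta(x)$ be the vector of probabilities $p(S=s\mid X=x)$. A representation function $f$ maps $X$ to $X_f\in\mathbb R^d$. It may use fresh private randomness, and each record is released once. Unmarked norms are Euclidean, logarithms are natural, and $\gamma_d$ is the standard Gaussian law.

**Definition 3.1 (Leakage).** For a nonempty compact convex set $W\subseteq[0,1]^k$ of payoff vectors, let
$$U(X_f):=\sup_{w:\mathbb R^d\to W}\mathbb E\langle\eta(X),w(X_f)\rangle ,$$
where the supremum is over all measurable functions.

For example, let $k=2$, $\pi_s=p(S=s)$ and $\pi=\min(\pi_0,\pi_1)>0$. Let $SP^*(X_f)$ be the largest statistical parity $p(\hat Y=1\mid S=1)-p(\hat Y=1\mid S=0)$ of any decision $\hat Y$ made from $X_f$. The segment $W_{SP}$ joining $(\pi/\pi_0,0)$ to $(0,\pi/\pi_1)$ gives $U=\pi(1+SP^*)$.

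**Definition 3.2 (Optimal cost).** Let $c:\mathbb R\to[0,1]$ be nondecreasing and vanish on $(-\infty,0]$. Let
$$J(f):=\mathbb E\,c(\|X_f-X\|)+U(X_f).$$
Let $J_R^*$ be the infimum of $J$ over all representation functions that move no point further than $R$.

A ramp $c$ gives the average reconstruction error of [1]. A step gives the large reconstruction error rate, which controls individual fairness there. Our corollaries remove the restriction to radius $R$.

We work with real arithmetic. Elementary functions, random draws, evaluations of $c$ and projections onto $W$ each count as one operation.

### 3.2 Guaranteeing optimality for every population

**Definition 3.3 (Classifier and denoiser).** A classifier is a function $\hat\eta$ from $\mathbb R^d$ to probability vectors. Its error is $e_\eta:=\mathbb E\|\hat\eta(X)-\eta(X)\|_1$.

For independent $G\sim\gamma_d$, let $\nu$ be the law of $X+\sigma G$, and let $\mu_z$ be the law of $X$ given $X+\sigma G=z$. A denoiser at level $\sigma$ takes $z$ and returns a sample from some law $\hat\mu_z$. Its error is $\int \mathrm{TV}(\hat\mu_z,\mu_z)\,\nu(dz)$.

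A diffusion model run backwards from noise level $\sigma$ is a denoiser, and it is trained without labels.

**Theorem 3.4 (Guarantee for arbitrary populations).** For every $\epsilon\in(0,\frac12)$ and $k$ there are $\theta\in(0,\epsilon)$ and $Q\le\exp(\mathrm{poly}(1/\epsilon,\log k))$ such that the following holds for all $d,\mu,\eta,c,W,R$.

Given a classifier, and a denoiser at level $\sigma=\theta R$ with error at most $1/Q$, the algorithm of Section 4.1 cleans a record with at most $Q$ calls and $Qd$ operations. Its output can be written
$$X_f=X+\sigma G+V,$$
where $G\sim\gamma_d$ is independent of $(X,S)$, $p(\|V\|>(1+\epsilon)R)\le\epsilon$, and
$$\mathbb E\,c(\|V\|-\epsilon R)+U(X_f)\le J_R^*+\epsilon+e_\eta. \tag{1}$$

The population may be discrete or lie on a manifold, and $\eta$ need only be measurable. The noise has standard deviation at most $\epsilon R$ in each direction, although its total norm is about $\sigma\sqrt d$.

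Less accuracy is needed if the two models are exact for some fitted law within total variation $\tau$ of the law of $(X,S)$. Then (1) holds with $4\tau$ in place of $e_\eta$, since changing the law changes each side by at most $2\tau$.

### 3.3 Guaranteeing optimality without noise

**Definition 3.5 (Score model).** Let $\mu$ have a positive $C^2$ density, also written $\mu$. An $(L,K,\zeta)$ score model, with $K\geq0$, is an $L$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$ such that
$$\langle\psi(x)-\psi(y),x-y\rangle\le K\|x-y\|^2\ \text{ for all }x,y,\qquad \mathbb E\|\psi(X)-\nabla\log\mu(X)\|^2\le\zeta^2 .$$

One can always take $K=L$, and the score of a log-concave density has $K=0$. Constant $K$ and $L$ allow exponentially many modes. We assume no mixing condition and never need to sample from $\mu$.

**Theorem 3.6 (Guarantee for smooth populations).** For every $\epsilon\in(0,\frac12)$ there is $Q\le\exp(\mathrm{poly}(1/\epsilon,k,KR^2))$ such that the following holds. Suppose we are given a classifier and an $(L,K,\zeta)$ score model with
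$$\zeta R\sqrt{\log(2d(1+LR^2))}\le 1/Q .$$
Then the algorithm of Section 4.2 cleans a record with $Q\cdot\mathrm{poly}(d,1+LR^2)$ calls and operations. Its displacement $V=X_f-X$ always satisfies $\|V\|\le(1+\epsilon)R$, and (1) holds.

The degrees of all the polynomials are absolute constants.

### 3.4 Guaranteeing group fairness and the cost of mistrust

For brevity we state two consequences with exact models. When its adversary is optimal, the training objective of [1] is
$$J_\lambda(f):=\mathbb E\|X_f-X\|-\lambda H(S\mid X_f).$$

**Corollary 3.7 (Global minimization of the adversarial objective).** Given $\eta$, an $(L,K,0)$ score model and $\lambda>0$, one can achieve
$$J_\lambda(f)\le\inf_{f'}J_\lambda(f')+\epsilon\lambda$$
in time $\exp(\mathrm{poly}(1/\epsilon,k,K\lambda^2))\cdot\mathrm{poly}(d,1+L\lambda^2)$ per record. The infimum is over all representation functions.

Now let $S$ and a target $Y$ be binary. For $c_Y,c_S\in[0,1]$ and $\lambda\ge0$, put
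$$g(x):=p(Y=1\mid X=x)-c_Y-\lambda\big(p(S=1\mid X=x)-c_S\big).$$
The combined risk of a decision $\hat Y$ is a constant minus $\mathbb E[g(X)\hat Y]$ [26]. The cost of mistrust is the increase in its minimum when $X$ is replaced by $X_f$. For $\lambda=0$ this is the loss of target utility. If $g$ is $l$-Lipschitz, the bound of [1] on this cost takes the form $l\,\mathbb E\|X_f-X\|$.

Let $\Delta^*$ be the infimum of $\mathbb E\|X_f-X\|$ over all $f$ with $X_f$ independent of $S$.

**Corollary 3.8 (Guarantee for cost of mistrust).** Given $\eta$ and any $\Delta>\Delta^*$, the producer can achieve $SP^*(X_f)\le\epsilon$ together with either of the following, without knowing $Y$.

(a) With exact denoisers for an arbitrary population, and $\exp(\mathrm{poly}(1/\epsilon,1/\pi))$ calls, the cost of mistrust is at most
$$l\big(\Delta^*+\epsilon\Delta(1+\sqrt j)\big)+(1+\lambda)\epsilon$$
for every $j$ and every $l$-Lipschitz $g$ that depends on at most $j$ linear features.

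(b) With an $(L,K,0)$ score model, and time $\exp(\mathrm{poly}(1/\epsilon,1/\pi,K\Delta^2))\cdot\mathrm{poly}(d,1+L\Delta^2)$, we have $\mathbb E\|X_f-X\|\le\Delta^*+\epsilon\Delta$. The cost of mistrust is at most $l(\Delta^*+\epsilon\Delta)$ for every $l$-Lipschitz $g$.

### 3.5 Limits on what can be guaranteed

**Theorem 3.9 (Lower bound).** For each $r\in(0,\frac1{10}]$ there is $a>0$ such that the following holds for large $d$. Consider an algorithm that makes at most $e^{ad}$ calls, over training and the cleaning of one record. It may call an exact classifier, exact denoisers at any levels, and a source of labelled samples. There is a population with two equal groups such that:

- some representation function is independent of $S$ and moves no point further than $r$;
- the algorithm's output has $SP^*(X_f)\ge 1-2p(\|X_f-X\|>\frac15)-e^{-ad}$.

So for arbitrary populations, an efficient and nearly fair algorithm cannot approximate the least reconstruction error within any constant factor.

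Now apply Theorem 3.4 with $R=r=\frac1{20}$, $c=0$, $W=W_{SP}$ and $\epsilon=d^{-1/2}$. It gives $SP^*\le2\epsilon$, and $\|X_f-X\|\le\frac15$ with probability tending to one. Hence any algorithm with the guarantee of Theorem 3.4 needs $\exp(\Omega(1/\epsilon^2))$ calls.

## 4 Algorithmic approach

Fix $\theta\le\frac1{10}$ with $1/\theta$ an integer, and set $\sigma=\theta R$ and $\omega=\sqrt{2\log(1/\theta)}$.

### 4.1 Choosing among perturbations

For $i=0,\dots,1/\theta$ let $N_i=\lceil e^{(i+\omega)^2/2}\rceil$, and let $N=N_{1/\theta}$. Note that
$$\sqrt{2\log N_i}\le i+2\omega. \tag{2}$$
An index $n\le N$ has *level* $\ell(n)=\min\{i:n\le N_i\}$ and *price* $\kappa_n=c((\ell(n)-1)\sigma)$. Put
$$T=\lceil\theta^{-2}\log N\rceil,\qquad m=\lceil\theta^{-2}(1+2kN^2)^{2T}\rceil,\qquad Q_0=(1+Nm)^T,\qquad \delta=\theta/Q_0 .$$

*Candidates* for $x$ are points $z_n=x+\sigma g_n$, for $n\le N$, with independent $g_n\sim\gamma_d$. To *plant* $z$ at position $n$ is to overwrite $z_n$ by $z$. We use two mutually recursive procedures, with fresh randomness in every call.

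**Producer**$_t(x,z_{1:N})$. For all $t'<t$ and $n\le N$, compute $\hat w_{t',n}=\textbf{Adversary}_{t'}(z_n)$. Return the distribution
$$\hat q(n)\propto\exp\Big(-\theta\sum_{1\le t'<t}\big[\kappa_n+\langle\hat\eta(x),\hat w_{t',n}\rangle\big]\Big).$$

**Adversary**$_t(z)$. Repeat the following $m$ times:

- draw $x$ from the denoiser at $z$, and draw candidates for $x$;
- plant $z$ at a uniformly random position $n$;
- compute $\hat q=\textbf{Producer}_t(x,z_{1:N})$ and record $N\hat q(n)\hat\eta(x)$.

Return the projection onto $W$ of $k/\theta$ times the average record.

To clean $X$, draw its candidates $Z_{1:N}$ and a uniform $t\in\{1,\dots,T\}$. Sample $n$ from $\textbf{Producer}_t(X,Z_{1:N})$ and output $Z_n$.

### 4.2 Removing the noise

We write $X$ as a Lipschitz function of the selected candidate and a Gaussian seed. We then move the seed just enough to make it uninformative about $S$.

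Use units in which $\sigma=1$, and let $L'=1+L\sigma^2$. Set
$$\chi=dL'/\delta,\qquad h=\chi^{-6},\qquad P=\lceil12h^{-1}\log\chi\rceil,\qquad D=Pd,$$
and $\Phi_z(x)=x+h(\psi(x)+z-x)$.

The *generator* $\Gamma_z:\mathbb R^D\to\mathbb R^d$ sends $\xi=(\xi_1,\dots,\xi_P)$ to $x_P$, where
$$x_0=z,\qquad x_j=\Phi_z(x_{j-1})+\sqrt{2h}\,\xi_j. \tag{3}$$

Its randomized *inverse* $\Xi_z(x)$ runs the same recursion from $y_0=x$ with fresh Gaussian noise, giving $y_0,\dots,y_P$. It reverses this path, setting $v_j=y_{P-j}$. For $j<P$ it sets $\xi_j=(v_j-\Phi_z(v_{j-1}))/\sqrt{2h}$. Finally it chooses the unique $\xi_P$ for which $\Gamma_z(\xi)=v_P=x$.

The algorithm is as follows.

1. Run Section 4.1, using $\Gamma_z$ on a Gaussian seed as the denoiser. Let $Z=Z_n$ be the result and $i=\ell(n)$.
2. Round each entry of $\hat\eta(X)$ down to a multiple of $\theta/k$, giving $\bar\eta$. Form the *label* $A=(i,\bar\eta)$, which takes at most $M=(1+1/\theta)(1+k/\theta)^k$ values.
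3. Draw $\xi=\Xi_Z(X)$.
4. Apply the algorithm of Lemma 6.3(b) to $\xi$, with bound $B_i=MN_i/\theta$ and the coin below, obtaining $\xi''$.
5. Release $\Gamma_Z(\xi'')$ if $\|\xi''-\xi\|\le\sqrt{2\log B_i}+3\omega$. Otherwise release $X$.

The *coin* at a seed $y$ draws candidates for $x=\Gamma_Z(y)$, and plants $Z$ at a uniform position among the first $N_i$. It then runs steps 1 and 2 on $x$ with these candidates. It shows heads if the planted position is selected and the label equals $A$.

## 5 Conclusion and future work

Given accurate models for classification and denoising, a producer can approach the best trade-off between fairness and reconstruction in any dimension. For arbitrary populations a small independent noise remains, and this is unavoidable. For smooth populations it can be removed.

We do not know whether polynomial dependence on $1/\epsilon$ is possible for log-concave populations. Our errors are additive, so they do not bound the disparate impact of decisions with very low acceptance rates. It would also be useful to learn whether replacing the recursive adversary by trained classifiers gives a practical method.

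## 6 Proofs of theoretical guarantees

We use four standard facts.

**(F1)** Exponential weights with rate $\theta$, over $N$ options with losses in $[0,2]$, has regret at most $\theta^{-1}\log N+\theta T/2$ after $T$ rounds [27, Theorem 2.2].

**(F2)** If $\beta$ is a Brownian motion and $u$ is adapted, the law of $\beta+\int u\,dt$ has relative entropy at most $\frac12\mathbb E\int\|u\|^2dt$ with respect to Wiener measure [22].

**(F3)** Let $\xi$ have bounded density $\varphi$ with respect to $\gamma_D$, and let $(Y_t)_{t\le1}$ be a Brownian bridge from $0$ to $\xi$. For $t<1$ put
$$\varphi_t(y)=\mathbb E\varphi(y+\sqrt{1-t}\,G),\qquad u_t=\frac{\mathbb E[Y_1\mid Y_t]-Y_t}{1-t}.$$
Then $u$ is a martingale and $\beta_t=Y_t-\int_0^tu$ is a Brownian motion. Also $\mathbb E\int_0^1\|u\|^2=2\int\varphi\log\varphi\,d\gamma_D$ and $\log\varphi_t(Y_t)=\int_0^t\langle u,d\beta\rangle+\frac12\int_0^t\|u\|^2$ [21, 22].

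**(F4)** For a positive $C^2$ probability density $\rho$, the diffusion $dX_t=\nabla\log\rho(X_t)dt+\sqrt2\,d\beta_t$ started from $\rho$ is non-explosive, stationary and reversible. By the forward–backward martingale decomposition, $\mathbb E\|X_t-X_{t'}\|^2\le2d|t-t'|$ [28].

Replacing $\eta$ by $\hat\eta$ changes the leakage of every representation by at most $e_\eta/2$. This accounts for the term $e_\eta$ in (1), so we assume $\hat\eta=\eta$ from now on.

A *selection rule* $q$ is any randomized choice of an index $n$ from $(X,Z_{1:N})$. Write
$$F(q,w)=\mathbb E\big[\kappa_n+\langle\eta(X),w(Z_n)\rangle\big],\qquad F(q)=\sup_wF(q,w)=\mathbb E\kappa_n+U(Z_n).$$

**Lemma 6.1 (Choice imitates distance).** $\inf_qF(q)\le J_R^*+2\theta$.

*Proof.* Let $f$ move no point further than $R$. Given $x$, draw $x'$ from $f$ independently of the candidates. Put
$$v=(x'-x)/\sigma,\qquad i=\lceil\|v\|\rceil\le1/\theta,\qquad B=e^{i^2/2+i\omega}.$$
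Let $\varphi(g)=e^{\langle v,g\rangle-\|v\|^2/2}$, the density of $\mathcal N(v,I)$ with respect to $\gamma_d$. Scan $n=1,\dots,N_i$, accepting $n$ with probability $\varphi(g_n)\mathbf 1(\varphi(g_n)\le B)/B$. Select the first accepted index, or $n=1$ if there is none. The price is at most $c((i-1)\sigma)\le c(\|x'-x\|)$.

Under $\mathcal N(v,I)$, $\log\varphi$ is normal with mean $\|v\|^2/2$ and variance $\|v\|^2$. So $\varphi>B$ has probability at most $e^{-\omega^2/2}=\theta$, and an accepted $g_n$ is within $\theta$ of $\mathcal N(v,I)$ in total variation.

Each trial succeeds with probability at least $(1-\theta)/B$, and $N_i\ge B/\theta$. All trials therefore fail with probability at most $e^{1-1/\theta}\le\theta$.

Thus the law of $(X,Z_n)$ is within $2\theta$ of that of $(X,X_f+\sigma G)$. Finally $U(X_f+\sigma G)\le U(X_f)$, because $\mathbb E\,w(\cdot+\sigma G)$ takes values in $W$. ∎

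**Lemma 6.2 (The game is solved locally).** If the denoiser has error at most $\delta$, the selection rule of Section 4.1 has $F\le J_R^*+7\theta$. It invokes Producer at most $Q_0$ times.

*Proof.* *Ideal iterates.* Define recursively
$$q_t(n\mid x,z_{1:N})\propto\exp\Big(-\theta\sum_{t'<t}\big[\kappa_n+\langle\eta(x),w_{t'}(z_n)\rangle\big]\Big),$$
$$\rho_t(z)=\sum_{n\le N}\mathbb E\big[q_t(n\mid X,Z_{1:N})\,\eta(X)\mid Z_n=z\big],\qquad w_t(z)=\mathrm{Proj}_W(k\rho_t(z)/\theta).$$
The conditional expectation is taken by drawing $X\sim\mu_z$ and planting $z$ at position $n$. For every $w$, the second term of $F(q_t,w)$ equals $\int\langle\rho_t,w\rangle d\nu$.

The point $w_t(z)$ maximizes $\langle\rho_t(z),w\rangle-\frac\theta{2k}\|w\|^2$ over $W$, and the penalty lies in $[0,\theta/2]$. Hence $F(q_t)\le F(q_t,w_t)+\theta/2$.

Apply (F1) for each fixed $(x,z_{1:N})$ and integrate. For the average $\bar q$ of the $q_t$, and any rule $q$,
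$$F(\bar q)\le\frac1T\sum_tF(q_t,w_t)+\frac\theta2\le\frac1T\sum_tF(q,w_t)+2\theta\le F(q)+2\theta .$$
By Lemma 6.1, $F(\bar q)\le J_R^*+4\theta$.

*Sampling error.* Suppose the denoiser is exact. Let $a_t$ be the supremum over inputs of the expected $\ell_1$ distance between Producer$_t$ and $q_t$. Let $b_t$ be the corresponding Euclidean error of Adversary$_t$ from $w_t$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and projection is $1$-Lipschitz. A record computed with $q_t$ has mean $\rho_t(z)$ and norm at most $N$. Therefore
$$a_t\le2\theta N\sum_{t'<t}b_{t'},\qquad b_t\le\frac{kN}\theta\big(a_t+m^{-1/2}\big).$$
Induction gives $a_t+m^{-1/2}\le m^{-1/2}(1+2kN^2)^{t-1}\le\theta$. So the implemented rule is within $\theta/2$ of $\bar q$ in total variation, which changes $F$ by at most $\theta$.

*Denoiser error.* The number $C_t$ of Producer invocations in a call to Producer$_t$ satisfies $C_t=1+Nm\sum_{t'<t}C_{t'}$. Thus $C_t=(1+Nm)^{t-1}\le Q_0$, and there are fewer than $Q_0$ denoiser calls.

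With the exact denoiser, induction down the recursion shows that every input to Producer has the law of $(X,Z_{1:N})$. So every denoiser query has law $\nu$. Coupling the exact and approximate runs call by call, they differ with probability at most $Q_0\delta=\theta$. This changes $F$ by at most $2\theta$. ∎

**Lemma 6.3 (Distance undoes choice).** Let $\xi$ have density $\varphi\le B$ with respect to $\gamma_D$.

(a) There is a coupling with $\xi'\sim\gamma_D$ such that $p(\|\xi-\xi'\|>\sqrt{2\log B}+2\omega)\le\theta$.

(b) Suppose $\varphi=a/\int a\,d\gamma_D$ with $\int a\,d\gamma_D\ge1/B$, and that for any $y$ we can toss a coin of bias $a(y)$. An algorithm using $\mathrm{poly}(D,B,1/\theta)$ tosses and operations maps $\xi$ to $\xi''$ with
$$\mathrm{TV}(\xi'',\gamma_D)\le2\theta,\qquad p\big(\|\xi-\xi''\|>\sqrt{2\log B}+3\omega\big)\le3\theta .$$
The time bound holds whether or not the assumptions do.

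*Proof.* (a) Use (F3) and let $\xi'=\beta_1$. Put $r=\sqrt{2\log B}+2\omega$, and let $\tau$ be the first time that $\int_0^t\|u\|^2=r^2$. If $\|\xi-\xi'\|>r$, then $\tau<1$ by Cauchy–Schwarz. Since $\varphi_\tau\le B$, we then have
$$-\int_0^\tau\langle u,d\beta\rangle\ge r^2/2-\log B\ge\omega r .$$
The stopped martingale has quadratic variation at most $r^2$. By the exponential martingale inequality, this event has probability at most $e^{-\omega^2/2}=\theta$.

(b) Let $D'=2D+4\log B$, $n=\lceil16D'/\theta^2\rceil$ and $t_*=1-1/n$. Sample the bridge at the times $t_j=j/n^2\le t_*$.

At each $t_j<t_*$, propose points $y=Y_{t_j}+\sqrt{1-t_j}\,G$, keeping those whose coin shows heads, until $n^2$ are kept. These are independent samples of $Y_1$ given $Y_{t_j}$. On $[t_j,t_{j+1})$, let $\hat u$ be their average of $(y-Y_{t_j})/(1-t_j)$. With a fresh Gaussian $G'$, output
$$\xi''=Y_{t_*}-\int_0^{t_*}\hat u\,dt+n^{-1/2}G' .$$

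By (F3), $\mathbb E\|Y_1-Y_t\|^2\le(1-t)D'$. So $(Y_1-Y_t)/(1-t)$ has second moment at most $nD'$ for $t\le t_*$. It follows that $\mathbb E\|\hat u_{t_j}-u_{t_j}\|^2\le D'/n$. Orthogonality of martingale increments also gives
$$\sum_j\int_{t_j}^{t_{j+1}}\mathbb E\|u_t-u_{t_j}\|^2dt\le n^{-2}\,\mathbb E\|u_{t_*}\|^2\le D'/n .$$
Hence $\mathbb E\int_0^{t_*}\|u-\hat u\|^2\le4D'/n$.

Now $Y-\int\hat u=\beta+\int(u-\hat u)$. The drift is adapted once the sampler's independent randomness is added to the filtration. By (F2) and Pinsker's inequality, $\mathrm{TV}(\xi'',\gamma_D)\le\sqrt{D'/n}\le\theta$. Also $\mathbb E\|\xi''-\beta_1\|\le4\sqrt{D'/n}\le\theta$. As $\omega\ge1$, we get $p(\|\xi''-\beta_1\|>\omega)\le\theta$.

The density of $Y_t$ with respect to its Wiener law is $\varphi_t$. The expected number of tosses per kept point is therefore $\mathbb E[1/\varphi_t(Y_t)]/\int a\,d\gamma_D\le B$. Stop and return $\xi$ after $n^4B/\theta$ tosses, which happens with probability at most $\theta$. Combining these bounds with (a) proves the claim. ∎

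*Proof of Theorem 3.4.* Take $1/\theta=\lceil C/\epsilon^2\rceil$ for a large absolute constant $C$. Since $\log N=O(\theta^{-2})$, we have $\log Q_0=\mathrm{poly}(1/\epsilon,\log k)$. This gives the stated resources.

Let $p_i(x)$ be the probability of selecting level $i$ given $X=x$. Conditional on $x$ and $i$, the selected $g_n$ is one of $g_1,\dots,g_{N_i}$. Its density with respect to $\gamma_d$ is thus at most $N_i/p_i(x)$. Couple it to $G$ by Lemma 6.3(a), and set $V=\sigma(g_n-G)$. Conditional on $(X,S)$, the law of $G$ is $\gamma_d$.

Levels with $p_i(x)<\theta^3$ have total probability at most $\theta$. Using (2), with probability at least $1-2\theta$,
$$\|V\|\le\sigma(\ell(n)+6\omega)\le(\ell(n)-1)\sigma+\epsilon R\le(1+\epsilon)R .$$
Hence $\mathbb E\,c(\|V\|-\epsilon R)\le\mathbb E\kappa_n+2\theta$. Lemma 6.2 now gives (1), since $9\theta\le\epsilon$. ∎

**Lemma 6.4 (An invertible Lipschitz denoiser).** Suppose $K\sigma^2\le\theta$ and $\zeta\sigma\le\delta/(8\sqrt{\log\chi})$. Then $\Gamma_z$ is $(1+2\theta)\sigma$-Lipschitz. If $\tilde\gamma_z$ is the law of $\Xi_z(x)$ for $x\sim\mu_z$, then
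$$\int\mathrm{TV}(\tilde\gamma_z,\gamma_D)\,\nu(dz)\le\delta .$$
In particular, $\Gamma_z$ on a Gaussian seed is a denoiser with error at most $\delta$.

*Proof.* Take $\sigma=1$. Since $hL'^2\le2\theta$,
$$\|\Phi_z(x)-\Phi_z(y)\|^2\le\big(1-2h(1-\theta)+h^2L'^2\big)\|x-y\|^2\le\varrho^2\|x-y\|^2,$$
where $\varrho^2=1-2h(1-2\theta)\le e^{-h}$. Unrolling (3) and applying Cauchy–Schwarz bounds the Lipschitz constant of $\Gamma_z$ by
$$\sqrt{2h/(1-\varrho^2)}=(1-2\theta)^{-1/2}\le1+2\theta .$$

Draw $z\sim\nu$, and let $X_t$ be the stationary diffusion of (F4) for $\mu_z$. Its drift is $\nabla\log\mu(x)+z-x$. The points $X_{jh}$ obey the recursion in (3), driven by the increments of $\beta+\int u$ divided by $\sqrt h$, where for $t\in[jh,(j+1)h)$
$$\sqrt2\,u_t=\big(\nabla\log\mu(X_t)-X_t\big)-\big(\psi(X_{jh})-X_{jh}\big).$$
Averaged over $z$, the point $X_t$ has law $\mu$. So $\mathbb E\|u_t\|^2\le\zeta^2+2L'^2dh$.

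Let $y_{0:P}$ be the path used by $\Xi_z$, with $y_0\sim\mu_z$. By (F2) and Pinsker's inequality, the laws of $(z,(X_{jh})_{j\le P})$ and $(z,y_{0:P})$ are within
$$\delta_1=\tfrac12\sqrt{Ph(\zeta^2+2L'^2dh)} .$$
The diffusion is reversible, so the laws of $(z,v_{0:P})$ and $(z,y_{0:P})$ are within $2\delta_1$.

The seed is a deterministic function of $(z,v_{0:P})$. Apply that function to $(z,y_{0:P})$ instead. Its first $P-1$ blocks are then the independent Gaussians that drive $y$. The last block is the last such Gaussian plus the shift
$$\big(\Phi_z(y_{P-1})-\Phi_z(x_{P-1})\big)/\sqrt{2h}.$$
This shift is independent of that Gaussian and has norm at most $\varrho^P\|y_0-z\|/\sqrt{2h}$. Shifting a standard Gaussian changes its law by at most the norm of the shift, and $\mathbb E\|y_0-z\|\le\sqrt d$. The total error is thus at most $2\delta_1+e^{-Ph/2}\sqrt{d/h}$.

We have $\chi\ge10$ and $12\log\chi\le Ph\le13\log\chi$. These give $2\delta_1\le2\delta/3$, and bound the second term by $\chi^{-5/2}\le\delta/3$. The final claim holds because $\Gamma_z$ maps $\tilde\gamma_z$ to $\mu_z$. ∎

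*Proof of Theorem 3.6.* Take $1/\theta=\lceil C(k/\epsilon^2+KR^2)\rceil$. For a suitable $Q$ of the stated size, Lemmas 6.4 and 6.2 apply. Step 4 makes $\mathrm{poly}(D,MN/\theta)$ tosses, each costing one run of steps 1 and 2. This gives the time bound.

*Displacement.* We have $X=\Gamma_Z(\xi)$. So step 5, Lemma 6.4 and (2) give
$$\|X_f-X\|\le(1+2\theta)\sigma\big(i+6\omega+\sqrt{2\log M}\big)\le(i-1)\sigma+\epsilon R .$$
Here we used $i\le1/\theta$, and that $\theta\sqrt{k\log(k/\theta)}$ is a small multiple of $\epsilon$ when $C$ is large. Thus $\|V\|\le(1+\epsilon)R$ and $c(\|V\|-\epsilon R)\le\kappa_n$.

*Leakage.* For a label $\alpha$ of level $i$, let $a_{\alpha,z}(y)$ be the bias of the coin at $y$ when $(A,Z)=(\alpha,z)$. Each pair $(X,Z_j)$ has law $\mu_z(dx)\nu(dz)$. Summing over the selected position, and using $X=\Gamma_Z(\xi)$, the law of $(A,Z,\xi)$ is exactly
$$N_i\,a_{\alpha,z}(\xi)\,\tilde\gamma_z(d\xi)\,\nu(dz).$$

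Let $\tilde p$ be the measure obtained by replacing $\tilde\gamma_z$ with $\gamma_D$, and let $\tilde{\mathbb E}$ denote its integral. We have $\sum_\alpha N_ia_{\alpha,z}\le N$, because this is a sum of one selection probability for each position. By Lemma 6.4, the two integrals of any $[0,1]$-valued function differ by at most $N\delta\le\theta$.

Call $(\alpha,z)$ *rare* if $\int a_{\alpha,z}\,d\gamma_D<1/B_i$. Rare pairs have $\tilde p$-mass at most $\sum_\alpha N_i/B_i\le\theta$. Under $\tilde p$, conditional on any other pair, the seed satisfies the assumptions of Lemma 6.3(b). The released point is then within $5\theta$ in total variation of $\Gamma_z(G)$, where $G\sim\gamma_D$. This last law does not depend on $\alpha$.

Take any $w:\mathbb R^d\to W$, and put $\bar w(z)=\mathbb E\,w(\Gamma_z(G))\in W$. The vector $\bar\eta$ is part of the label, and $\tilde p$ has total mass at most $1+\theta$. Therefore
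$$\begin{aligned}
\mathbb E\langle\eta(X),w(X_f)\rangle&\le\tilde{\mathbb E}\langle\bar\eta,w(X_f)\rangle+2\theta&&\text{rounding, then change of measure}\\
&\le\tilde{\mathbb E}\langle\bar\eta,\bar w(Z)\rangle+9\theta&&\text{rare pairs and Lemma 6.3(b)}\\
&\le\mathbb E\langle\eta(X),\bar w(Z)\rangle+10\theta&&\text{change of measure, and }\bar\eta\le\eta(X).
\end{aligned}$$
So $U(X_f)\le U(Z)+10\theta$. By Lemma 6.2, the left side of (1) is at most $J_R^*+17\theta\le J_R^*+\epsilon$. ∎

In the next two proofs, to *truncate* $f$ at $R$ is to output $X$ whenever $\|X_f-X\|>R$. We take $c(r)=\min(r/R,1)$ for $r\ge0$. Then
$$r\le R\,c(r-\epsilon'R)+\epsilon'R\qquad\text{for }0\le r\le(1+\epsilon')R. \tag{4}$$

*Proof of Corollary 3.7.* Rescale so that $\lambda=1$, and assume $\epsilon<\frac12$. Let $b=\log(k/\epsilon)$ and
$$W=\Big\{w\in[0,1]^k:\sum_se^{b(w_s-1)}\le1\Big\}.$$
Then $b(U-1)$ is the best expected log-likelihood of $S$ among sub-probability vectors with entries at least $\epsilon/k$. By Gibbs' inequality it is at most $-H(S\mid X_f)$. Mixing the true conditional law with weight $\epsilon$ of the uniform law shows that it is at least $-H(S\mid X_f)-2\epsilon$.

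It therefore suffices to minimize $\mathbb E\|X_f-X\|+bU(X_f)$. The identity has value at most $b$, so we need only compete with $f$ satisfying $\mathbb E\|X_f-X\|\le b$. Truncating at $R=b^2/\epsilon$ alters the output with probability at most $\epsilon/b$. This raises the value by at most $\epsilon$.

Apply Theorem 3.6 with payoff set $(b/R)W$ and accuracy $\epsilon'=\epsilon/R$. Multiplying (1) by $R$ and using (4) loses a further $2\epsilon$. The total loss is $5\epsilon$, and we replace $\epsilon$ by $\epsilon/5$. ∎

*Proof of Corollary 3.8.* Assume $\epsilon<\frac12$ and let $R=\Delta/(\pi\epsilon^2)$. Truncate a perfectly fair $f$ whose reconstruction error is below $\Delta$. Its output changes with probability at most $\pi\epsilon^2$, so the result has $SP^*\le\epsilon^2$. With payoff set $\epsilon W_{SP}$, this shows
$$J_R^*\le\Delta^*/R+\epsilon\pi(1+\epsilon^2).$$
Apply Theorem 3.4 or 3.6 with accuracy $\epsilon'=\pi\epsilon^3$. Let $E$ be the event $\|V\|\le(1+\epsilon')R$. By (1) and (4),
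$$\mathbb E[\|V\|\mathbf 1_E]+(\Delta/\epsilon)\,SP^*(X_f)\le\Delta^*+3\epsilon\Delta .$$
In particular $SP^*(X_f)\le3\epsilon$.

As in [1], compare the decision $\mathbf 1(g(X_f)>0)$ with the optimal decision $\mathbf 1(g(X)>0)$. When they differ the loss is $|g(X)|$, which is at most $\min\{1+\lambda,\ |g(X_f)-g(X)|\}$.

In case (b), $E$ always holds and the loss is at most $l\|V\|$. In case (a), let $\Pi$ project onto the span of the $j$ features. On $E$ the loss is at most $l(\|V\|+\sigma\|\Pi G\|)$. Moreover $\sigma\le\epsilon\Delta$, $\mathbb E\|\Pi G\|\le\sqrt j$ and $p(E^c)\le\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ finishes both cases. ∎

*Proof of Theorem 3.9.* Implied constants may depend on $r$. Let $M=\lceil e^{d/100}\rceil$. Draw $M$ independent pairs $(a_i,b_i)$, each uniform among pairs of unit vectors at distance $r$. Thus
$$b_i=(1-r^2/2)a_i+r'u_i,$$
where $0<r'\le1$ and $u_i$ is a uniform unit vector orthogonal to $a_i$.

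Let $X$ be uniform on these $2M$ points, with $S=0$ on the $a_i$ and $S=1$ on the $b_i$. Off the support, the classifier returns $(\frac12,\frac12)$. Sending both members of each pair to $a_i$ is perfectly fair and moves no point further than $r$.

Consider the input $a_1$; the argument for every other input is the same. With probability $1-e^{-\Omega(d)}$ the following both hold.

(i) Every point of every other pair is at distance at least $1$ from $a_1$. The failure probability is at most $2Me^{-d/8}$.

(ii) Every unit vector $v$ has $\langle v,a_i\rangle\ge\frac1{50}$ for some $i\ge2$. Indeed, the cap $\{y:\langle v,y\rangle\ge\frac1{25}\}$ has measure at least $e^{-d/200}$ for large $d$. A union bound over a $\frac1{50}$-net of size $150^d$ gives the claim.

Define a *reference run* of the algorithm on $a_1$, in which all calls are answered for the population with $b_1$ deleted. Given $a_1$ and the other pairs, this run is independent of $u_1$. We couple the true run to it, call by call. Classifier answers agree almost surely, and a labelled sample differs with probability $1/(2M)$.

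A denoiser call at point $z$ and level $\sigma$ weights each support point $y$ by $e^{t\langle v,y\rangle}$, where $z/\sigma^2=tv$ with $t\geq0$ and $\|v\|=1$. The two answers differ with probability equal to the normalized weight of $b_1$. If $t\le d/400$, this is at most $e^{2t}/M\le e^{-d/200}$.

If $t>d/400$, let $m_v\ge\frac1{50}$ be the largest value of $\langle v,y\rangle$ over support points $y\ne b_1$. Except with probability $e^{-\Omega(d)}$ we have $\langle v,u_1\rangle\le r^2/200$, and then
$$\langle v,b_1\rangle\le(1-r^2/2)m_v+r^2/200\le m_v-r^2/200 .$$
The normalized weight of $b_1$ is again $e^{-\Omega(d)}$. For small enough $a$, a union bound over the calls shows that the runs agree with probability $1-e^{-\Omega(d)}$.

Let $y$ be the output of the reference run, and suppose $\|y-a_1\|\le\frac15$. Then
$$\langle y,a_1-b_1\rangle\ge\tfrac25r^2-|\langle y,u_1\rangle|,$$
which is positive except with probability $e^{-\Omega(d)}$. Together with (i), this makes $a_1$ the support point nearest to $y$.

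Consider the decision that returns the group of the support point nearest to $X_f$. Averaged over populations, its error is at most $p(\|X_f-X\|>\frac15)+e^{-\Omega(d)}$. Some population therefore satisfies the same inequality. With equal groups, statistical parity is one minus twice the error, which proves the theorem. ∎
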